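\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\SW}{\mathcal{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}

\title{Welfare Approximation in Additively Separable Hedonic Games\\ with Arbitrary I.I.D.\ Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Social welfare in additively separable hedonic games with $n$ agents is NP-hard to approximate within $n^{1-\eps}$.
We show that this hardness disappears when valuations are independent and identically distributed.
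A greedy algorithm that does not know the distribution obtains, in expectation, an absolute constant fraction of the expected maximum welfare, for every distribution and every $n$.
If matchings and single coalitions capture only a vanishing share of the expected optimum, then we determine the maximum welfare up to a factor of $1+o(1)$, and the same algorithm is a $(2+o(1))$-approximation with high probability.
In this generality, the factor $2$ cannot be improved by online algorithms, and improving it in polynomial time would solve Karp's problem on cliques in random graphs.
Finally, we study fixed distributions.
For negative mean and finite exponential moments, we derive an explicit guarantee that no online algorithm can beat.
For mean zero and a finite third moment, which includes uniformly random valuations, we obtain a $(3/2+\eps)$-approximation in expectation.
\end{abstract}

\section{Introduction}

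Dividing agents into groups according to their pairwise affinities is a basic task in team formation and clustering.
Its standard game-theoretic model is the \emph{additively separable hedonic game} \cite{BJ02}, in which the utility of an agent is the sum of her valuations for the other members of her coalition.
The \emph{social welfare} of a partition is the sum of all utilities.
In the worst case, it is NP-hard to approximate the maximum welfare of $n$ agents within a factor of $n^{1-\eps}$ \cite{FKV22}.

Bullinger, Chatziafratis, and Shahkar \cite{BCS25} showed that random games can be much easier.
For aversion-to-enemies games, in which each valuation is $-n$ with a fixed probability $p$ and $1$ otherwise, they obtain a constant-factor approximation, with a constant that depends on $p$.
They propose to study further classes of random games and name uniformly random valuations as a candidate.
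We ask which valuation distributions admit a constant-factor approximation.
For independent and identically distributed (i.i.d.) valuations, the answer is that all of them do.

First, we give one greedy algorithm whose expected welfare is within an absolute constant factor of the expected optimum for every distribution and every $n$ (Theorem~\ref{thm:constant}).
The distribution may depend on $n$, need not have moments, and is unknown to the algorithm.
This covers very different problems, including heavy-tailed matching, the coloring of random graphs, and Potts spin glasses.
In particular, good coalitions can have any size between $2$ and $n$.
We show that, up to constants, the expected maximum welfare is always $n(B+\tau)$.
Here, $\tau$ is twice the expected maximum of the positive parts of $n$ valuations, and
\[
B=\max_{\theta>0:\,\Lambda(\theta)>0}\frac{\ln(n\Lambda(\theta))}{\theta},
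\]
where $\Lambda$ is the logarithmic moment generating function of a valuation capped at $\tau$.

Second, we obtain sharp asymptotics whenever both the best matching and the best single coalition capture a vanishing share of the expected optimum.
Then, with high probability, the maximum welfare is $(2+o(1))nB$ and the greedy algorithm achieves at least $(1-o(1))nB$ (Theorem~\ref{thm:two}).
Hence, the well-known factor $2$ between greedy and optimal colorings of random graphs bounds the gap for all of these distributions.
Aversion-to-enemies games are an extremal case.
For them, no online algorithm beats the factor $2$, and a polynomial-time algorithm that does so would solve a problem posed by Karp in 1976 \cite{Karp76}.

Third, we consider distributions that do not depend on $n$.
If the mean is negative and all exponential moments are finite, the greedy algorithm asymptotically achieves at least an explicit fraction of the optimum, and no online algorithm achieves more (Theorem~\ref{thm:negative}).
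This fraction is $8/9$ for every Gaussian distribution with negative mean.
If the mean is zero and the third moment is finite, as for uniformly random valuations, a second algorithm is a $(3/2+\eps)$-approximation in expectation for large $n$ (Theorem~\ref{thm:centered}).

The main obstacle is that the optimum is controlled by Chernoff bounds, whereas an algorithm needs lower bounds on tail probabilities.
For a sum of a given number of terms from an arbitrary distribution, the two can be far apart.
However, the algorithm is free to choose the coalition size.
We show that, for capped valuations, there is always some number of terms at which the tail is large enough (Lemma~\ref{lem:walk}).

\section{Related work}

Aziz et al.\ \cite{ABS13} proved that maximizing welfare is NP-hard, and Flammini et al.\ \cite{FKV22} proved the inapproximability mentioned above.
Bullinger et al.\ \cite{BCS25} extend it to bounded valuations and give a logarithmic approximation when the sum of all valuations is nonnegative.
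They also study a multipartite random model, which is not i.i.d.\ and is not covered here.
Bullinger and Kraiczy \cite{BK24} investigate stability in random games.
Online welfare maximization with worst-case valuations is studied in \cite{FMM21,BR23}.
We are not aware of an earlier constant-factor guarantee that is uniform over valuation distributions.

Random aversion-to-enemies games amount to coloring the graph of enemies.
The performance of greedy coloring was determined by Grimmett and McDiarmid \cite{GM75}, and the chromatic number by Bollob\'as \cite{Bol88} and {\L}uczak \cite{Luc91}.
So the factor $2$ is classical in this special case.
Gamarnik et al.\ \cite{GKW25} prove that it is optimal for online algorithms that search for one independent set.

The closest results for weighted graphs concern a single heavy subgraph or submatrix of prescribed size.
The optimum is studied for Bernoulli, Gaussian, and sub-Gaussian weights in \cite{BBSV19,BDN17,EG22}.
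For Gaussian submatrices, Gamarnik and Li \cite{GL18} show that an incremental greedy procedure achieves a $2\sqrt2/3$ fraction of the optimum, and Bhamidi et al.\ \cite{BGG25} show that this is optimal online.
Our algorithm grows each coalition by essentially the same rule, and our constant $8/9$ is the square of theirs.

With centered valuations and boundedly many coalitions, the maximum welfare is the ground state energy of a Potts spin glass \cite{Pan18}.
For two coalitions, Aizenman et al.\ \cite{ALR87} analyze a sequential greedy algorithm, which we extend in Section~\ref{sec:centered}.
Montanari \cite{Mon19} gives an approximation scheme for that case under a hypothesis on the Parisi measure.

\section{Preliminaries}

Let $N=[n]=\{1,\dots,n\}$ be a set of $n\ge2$ agents with symmetric valuations $v(i,j)$.
The \emph{value} of a coalition $C\subseteq N$ and the \emph{social welfare} of a partition $\pi$ of $N$ are
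\[
v(C):=\sum_{i,j\in C:\,i<j}v(i,j)\qquad\text{and}\qquad \SW(\pi):=2\sum_{C\in\pi}v(C).
\]
We write $\OPT$ for the maximum welfare.
A \emph{matching} is a partition into coalitions of size at most two.

\begin{definition}
Let $\mu$ be a probability distribution on $\mathbb R$.
In the \emph{random game} $G(n,\mu)$, the valuations $v(i,j)$, $i<j$, are independent with distribution $\mu$.
\end{definition}

Symmetry is no restriction.
If the pairs $(v_i(j),v_j(i))$ of an asymmetric game are i.i.d., then averaging each pair preserves welfare and yields a game $G(n,\mu)$.

Throughout, $X,X_1,X_2,\dots$ are independent with distribution $\mu$, and $x^+:=\max\{x,0\}$.
Except in Theorems~\ref{thm:constant} and~\ref{thm:centered}, we assume that $0<\E X^+<\infty$.
Define
\[
\tau:=2\,\E\max_{i\le n}X_i^+,\qquad Y:=\min\{X,\tau\},\qquad \Lambda(\theta):=\ln\E e^{\theta Y}\quad(\theta\ge0).
\]
Let $S_t:=\sum_{i\le t}X_i$ and $W_t:=\sum_{i\le t}\min\{X_i,\tau\}$, so that $W_t\le S_t$.
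For $s>0$, let
\[
B(s):=\sup\left\{\frac{\ln(s\Lambda(\theta))}{\theta}:\theta>0,\ \Lambda(\theta)>0\right\},\qquad B:=B(n).
\]
The function $\Lambda$ depends on $n$ and $\mu$, but not on $s$.
By definition,
\begin{equation}\label{eq:B}
s\Lambda(\theta)\le e^{\theta B(s)}\qquad\text{for all }\theta>0.
\end{equation}

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item[(a)] $n\,\E(X-\tau)^+\le\tau$.
\item[(b)] $B(s)$ is positive and attained. Every maximizer $\theta$ satisfies $\Lambda'(\theta)=B(s)\Lambda(\theta)$ and $\theta B(s)\ge1$.
\item[(c)] $B(s)\le B(cs)\le cB(s)$ for all $c\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Markov's inequality, $\PP(\max_{i\le n}X_i\le\tau)\ge1/2$.
Considering the first $X_i$ that exceeds $\tau$ gives $\tau/2\ge(n/2)\,\E(X-\tau)^+$, which is (a).

The function $\Lambda$ is convex and continuous, has $\Lambda(0)=0$, and grows linearly at infinity.
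Thus, it is positive exactly on an open half-line.
The function $\ln(s\Lambda(\theta))/\theta$ tends to $-\infty$ at the left end of this half-line, and to $0$ from above at infinity.
So it has a positive maximum, at which its derivative vanishes.
This gives $\Lambda'(\theta)=B(s)\Lambda(\theta)$, and convexity gives $\theta\Lambda'(\theta)\ge\Lambda(\theta)$.
This proves (b).

Monotonicity of $B$ is clear. By convexity and \eqref{eq:B}, $cs\Lambda(\theta)\le s\Lambda(c\theta)\le e^{c\theta B(s)}$, which proves (c).
\end{proof}

An \emph{online algorithm} receives the agents in the order $1,\dots,n$.
It sees the valuations between the new agent and the earlier ones, and irrevocably places her in an existing or a new coalition.
It may know $n$ and $\mu$, and its running time is unrestricted.
Asymptotic statements refer to $n\to\infty$, and \emph{with high probability} means with probability $1-o(1)$.

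\section{Arbitrary Distributions}

In this section, we show that Algorithm~\ref{alg:greedy} is a constant-factor approximation in expectation for all distributions.
The algorithm tries every coalition size and grows one coalition at a time.
It uses $O(n^3)$ additions and comparisons.
We write $\ALG$ for the welfare of its output.

\begin{algorithm}
\caption{Greedy coalition growth}\label{alg:greedy}
\begin{flushleft}
\textbf{Input:} Symmetric valuations $v$ on $N$\\
\textbf{Output:} Partition of $N$
\end{flushleft}
\begin{algorithmic}[1]
\For{$k=2,\dots,n$}
  \State $\pi_k\gets\emptyset$, $R\gets N$
  \While{$R\neq\emptyset$} \Comment{one \emph{round}}
    \State $C\gets\{\min R\}$
    \While{$|C|<k$ and $C\ne R$}
      \State Add to $C$ the smallest $i\in R\setminus C$ that maximizes $\sum_{j\in C}v(i,j)$
    \EndWhile
    \State Add $C$ to $\pi_k$ if $v(C)\ge0$, and otherwise add its members as singletons
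    \State $R\gets R\setminus C$
  \EndWhile
\EndFor
\State \Return a partition $\pi_k$ of largest welfare
\end{algorithmic}
\end{algorithm}

\subsection{An Upper Bound on Welfare}

\begin{lemma}\label{lem:upper}
In $G(n,\mu)$, it holds that $\E\bigl(\OPT-2nB(8n)\bigr)^+\le \dfrac{2nB(8n)}{\ln(16n)}+n\tau$.
\end{lemma}

\begin{proof}
Let $y(C)$ be the value of $C$ after capping all valuations at $\tau$, and let $U:=\max_C y(C)/(|C|B(8n))$.
For $k\in[n]$, put $\ell_k:=\ln(16n/k)$ and $\theta:=\ell_k/B(8n)$.
By \eqref{eq:B}, $\Lambda(\theta)\le2/k$, so $\E e^{\theta y(C)}\le e^k$ if $|C|=k$.
For $u\ge0$, the probability that some coalition of size $k$ has $y(C)\ge(1+u)kB(8n)$ is therefore at most
\[
\left(\frac{en}{k}\right)^ke^ke^{-(1+u)k\ell_k}=\left(\frac{e^2}{16}\right)^ke^{-uk\ell_k}\le2^{-k}(16n)^{-u},
\]
because $k\ell_k$ is increasing in $k$.
Summing over $k$ and integrating over $u$ gives $\E(U-1)^+\le1/\ln(16n)$.
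Moreover,
\[
\OPT\le2nB(8n)\,U+2\sum_{i<j}(v(i,j)-\tau)^+.
\]
By Lemma~\ref{lem:basic}(a), the last term has expectation at most $n\tau$.
\end{proof}

\subsection{Constant-Factor Approximation}

The next lemma turns a single value of $\Lambda$ into a lower bound on a tail probability.
Its proof combines a change of measure with a classical cyclic shift argument from the theory of random walks, see \cite{Spi56}.

\begin{lemma}\label{lem:walk}
Let $\theta>0$ with $\lambda:=\Lambda(\theta)>0$, let $x>0$, and put $u:=\theta(x+\tau)$.
Then there is an integer $t\ge1$ with
\[
\PP(W_t\ge x)\ge\frac{t\lambda e^{-u}}{2(1+u)}.
\]
\end{lemma}

\begin{proof}
Let $M_t:=\max_{0\le j\le t}W_j$ and $I:=[x,x+\tau+1/\theta]$.
We first claim that
\begin{equation}\label{eq:cycle}
\E\bigl[(M_t-M_{t-1})\mathbf 1_{W_t\in I}\bigr]=\frac1t\,\E\bigl[W_t\mathbf 1_{W_t\in I}\bigr].
\end{equation}
Fix $t$ steps with sum $w>0$ and extend them periodically in both directions.
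Let $(w_j)_{j\in\mathbb Z}$ be the partial sums and $m_j:=\max_{i\le j}w_i$.
Since $w_{j+t}=w_j+w$, we have $m_j=\max_{j-t<i\le j}w_i$ and $m_{j+t}=m_j+w$.
For the cyclic shift consisting of the steps $r+1,\dots,r+t$, the quantity $M_t-M_{t-1}$ thus equals $m_{r+t}-m_{r+t-1}$.
Its sum over $r\in[t]$ is $w$.
Cyclic shifts preserve both $W_t$ and the distribution of the steps, which proves \eqref{eq:cycle}.

For $y\ge0$, let $T_y$ be the first time $t$ with $W_t>y$.
If the distribution of $Y$ is reweighted by the density $e^{\theta Y-\lambda}$, then the walk has drift $\Lambda'(\theta)>0$, and $T_y$ is finite almost surely.
Under the original distribution, this says that $\E[e^{\theta W_{T_y}-\lambda T_y};T_y<\infty]=1$.
As $W_{T_y}\le y+\tau$, it follows that
\[
\sum_{t\ge1}e^{-\lambda t}\,\PP(T_y=t)\ge e^{-\theta(y+\tau)}.
\]
We integrate over $y\in[x,x+1/\theta]$.
For such $y$, the event $T_y=t$ implies $W_t\in I$ and $M_{t-1}\le y<M_t$.
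By \eqref{eq:cycle},
\[
\Bigl(1-\frac1e\Bigr)\frac{e^{-u}}{\theta}
\le\sum_{t\ge1}e^{-\lambda t}\,\E\bigl[(M_t-M_{t-1})\mathbf 1_{W_t\in I}\bigr]
\le\frac{1+u}{\theta}\sum_{t\ge1}e^{-\lambda t}\,\frac{\PP(W_t\ge x)}{t}.
\]
The lemma follows because $\sum_{t\ge1}e^{-\lambda t}\le1/\lambda$ and $1-1/e>1/2$.
\end{proof}

Next, we express the performance of the algorithm in terms of quantiles.
Part (c) is the source of the factor $2$.

\begin{lemma}\label{lem:greedy}
Let $0<\eps\le1/2$, and let $t\ge1$ be an integer with $\delta:=32t/(\eps^2n)<1$.
Put $q_j:=\max\{y:\PP(S_j\ge y)\ge\delta\}$ and $Q:=\frac1{t+1}\sum_{j=0}^tq_j$.
\begin{enumerate}
\item[(a)] For $k=t+1$, every round that starts with $|R|\ge\eps n$ builds a coalition of value at least $kQ$ with probability at least $1-\eps$.
\item[(b)] $\E\,\ALG\ge2(1-\eps)^2nQ$. Moreover, $\ALG\ge2(1-\sqrt\eps)^2nQ$ with probability at least $1-\sqrt\eps$.
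\item[(c)] If $\PP(S_t\ge x)\ge96t/(\eps^2n)$, then $Q\ge x/2$.
\end{enumerate}
\end{lemma}

Note that the hypothesis of (c) already implies $\delta<1$.

\begin{proof}
For (a), note that $k\le\eps n\le|R|$.
Earlier rounds for this $k$ have not read any valuation within $R$, so these valuations are still i.i.d.
Let $i_1,\dots,i_k$ be the members of $C$ in the order of selection.
For $i\in R\setminus\{i_1\}$ and $j\in[t]$, let $\xi_{ij}:=v(i,i_j)$ if $i\notin\{i_1,\dots,i_j\}$, and let $\xi_{ij}$ be a fresh sample from $\mu$ otherwise.
Agent $i_j$ is determined by the first $j-1$ columns of $\xi$, and column $j$ consists of unread valuations and fresh samples.
Hence, all entries of $\xi$ are i.i.d.

For $j\in[t]$, the number of agents $i$ with $\xi_{i1}+\dots+\xi_{ij}\ge q_j$ is therefore binomial with mean at least $(|R|-1)\delta\ge16t/\eps$.
By Chernoff's bound, it is less than $t$ with probability at most $e^{-2t/\eps}\le\eps/t$.
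Otherwise, one of these agents is not among $i_2,\dots,i_j$, so $i_{j+1}$ adds at least $q_j$ to the value of $C$.
Since $q_0=0$, a union bound over $j$ proves (a).

There are at least $(1-\eps)n/k$ rounds as in (a), and no round contributes negative welfare.
This gives the first claim of (b).
The second follows by applying Markov's inequality to the number of these rounds that fail.

For (c), note that $\PP(S_j>q_j)\le\delta$.
Splitting $S_t$ after $j$ terms gives $\PP(S_t>q_j+q_{t-j})\le2\delta$, whereas $\PP(S_t\ge x)\ge3\delta$.
Hence, $q_j+q_{t-j}\ge x$, and we average over $0\le j\le t$.
\end{proof}

We can now prove our first main result.

\begin{theorem}\label{thm:constant}
There is an absolute constant $c>0$ such that, for every $n\ge2$ and every distribution $\mu$ on $\mathbb R$, Algorithm~\ref{alg:greedy} satisfies $\E\,\ALG\ge c\cdot\E\,\OPT$ in $G(n,\mu)$.
If $0<\E X^+<\infty$, then both expectations equal $n(B+\tau)$ up to absolute constant factors.
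\end{theorem}

\begin{proof}
If $\E X^+=0$, both expectations vanish.
If $\E X^+=\infty$, both are infinite, because $\ALG\ge2v(1,2)^+$.
In the remaining case, Lemmas~\ref{lem:basic}(c) and~\ref{lem:upper} give $\E\,\OPT\le24nB+n\tau$.
It suffices to show that $\E\,\ALG=\Omega(n(B+\tau))$.

For $k=2$, each of the first $\lceil n/4\rceil$ rounds selects the best of at least $n/4$ unread valuations.
The expected positive part of this maximum is at least $\frac14\E\max_{i\le n}X_i^+=\tau/8$.
Therefore,
\begin{equation}\label{eq:matching}
\E\,\SW(\pi_2)\ge n\tau/16.
\end{equation}

Let $B_0:=B(n/768)\ge B/768$.
If $B_0\le4\tau$, we are done by \eqref{eq:matching}.
Otherwise, let $\theta$ be a maximizer for $B_0$ and put $x:=B_0/2-\tau\ge B_0/4$.
In Lemma~\ref{lem:walk}, we then have $u=\theta B_0/2$ and $\lambda=768e^{2u}/n$.
As $e^u\ge1+u$, there is a $t\ge1$ with
\begin{equation}\label{eq:tail}
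\PP(W_t\ge x)\ge384\,t/n.
\end{equation}
Lemma~\ref{lem:greedy} with $\eps=1/2$ now gives $\E\,\ALG\ge nx/4\ge nB_0/16$.
\end{proof}

The constant obtained from this proof is very small, and we have not tried to optimize it.

\section{Sharp Asymptotics}

We now consider a sequence of games $G(n,\mu_n)$ and determine the leading constants under the following condition.

\begin{definition}
The sequence $(\mu_n)$ is \emph{regular} if $\tau=o(B)$ and $B(8n)=(1+o(1))B$.
\end{definition}

We will use the function $h(z):=ze^z-e^z+1$.
It is positive for $z\ne0$, is asymptotic to $z^2/2$ at $0$, and tends to $1$ at $-\infty$.
If $\Lambda(\theta)>0$, then
\begin{equation}\label{eq:h}
\E\,h(\theta Y)=e^{\Lambda(\theta)}\bigl(\theta\Lambda'(\theta)-1\bigr)+1\le e^{\Lambda(\theta)}\theta\Lambda'(\theta).
\end{equation}

\subsection{A Criterion for Regularity}

Regularity can only fail if, along a subsequence, a very simple partition is within a constant factor of the optimum.

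\begin{proposition}\label{prop:regular}
Suppose that the expected maximum welfare of a matching and $\E\max_Cv(C)$ are both $o(\E\,\OPT)$.
Then $(\mu_n)$ is regular.
\end{proposition}

\begin{proof}
By \eqref{eq:matching} and Theorem~\ref{thm:constant}, the first assumption gives $\tau=o(B)$ and $\E\,\OPT=\Theta(nB)$.
Suppose that $B':=B(8n)\ge(1+\eta)B$ along a subsequence, for a fixed $\eta>0$.
Let $\theta$ be a maximizer for $B'$ and $\lambda:=\Lambda(\theta)$.
Then $B\ge B'-(\ln8)/\theta$, and so $1\le\theta B'=O(1)$.
Consequently, $\lambda=e^{\theta B'}/(8n)=O(1/n)$ and $\theta\tau=o(1)$.

By \eqref{eq:h} and Lemma~\ref{lem:basic}(b), $\E h(\theta Y)=O(1/n)$.
As $(e^z-1)^2=O(h(z))$ for $z\le1$, the variance of $e^{\theta Y}$ is $O(1/n)$.
Hence, the martingale $e^{\theta W_j-j\lambda}$ has mean $1$ and variance $O(j/n)$ for $j\le n$.

Take $x$ and $t$ as in \eqref{eq:tail}.
Then $x=\Omega(B')$, so $\theta x=\Omega(1)$.
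Suppose that $t=o(n)$ along a further subsequence.
Then $t\lambda=o(1)$, and Kolmogorov's maximal inequality gives
\[
p:=\PP\Bigl(\max_{j\le t}W_j\ge x/3\Bigr)=O(t/n).
\]
Since $\tau\le x/3$ for large $n$, the walk is at most $2x/3$ when it first reaches $x/3$.
By the strong Markov property, $\PP(W_t\ge x)\le p^2=o(t/n)$, contradicting \eqref{eq:tail}.

Thus, $t=\Omega(n)$.
By Lemma~\ref{lem:greedy}(a) and (c), with probability at least $1/2$, some coalition has value at least $tx/2=\Omega(nB)$.
This contradicts the second assumption.
\end{proof}

\subsection{Maximum Welfare and a Factor-Two Approximation}

Let $(\mu_n)$ be regular.
Fix a maximizer $\theta$ for $B$, and put $\lambda:=\Lambda(\theta)$ and $\gamma:=\theta B$.
We have $B(8n)\ge B(1+(\ln8)/\gamma)$ and $B\lambda=\Lambda'(\theta)\le\tau$.
Regularity therefore implies
\begin{equation}\label{eq:regular}
\gamma\to\infty,\qquad \lambda=e^\gamma/n\to0,\qquad b:=1+\theta\tau=o(\gamma).
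\end{equation}

We show that Lemma~\ref{lem:upper} is asymptotically tight.
As in Frieze's work on independent sets \cite{Fri90}, we prove a weak second moment bound and amplify it by concentration.
The idea of restricting attention to sets all of whose subsets are well behaved appears in \cite{BBSV19}.

\begin{lemma}\label{lem:lower}
If $(\mu_n)$ is regular, then $\OPT\ge(2-o(1))nB$ with high probability.
\end{lemma}

\begin{proof}
Fix $\eps\in(0,1/2)$; implicit constants may depend on $\eps$.
Let $k:=\lfloor2(1-\eps)/\lambda\rfloor$ and $m:=\lfloor n/k\rfloor$.
Then $k\to\infty$ and $m=\Theta(e^\gamma)$.
We partition the first $mk=(1-o(1))n$ agents and leave the others as singletons.

Let $Z_{ij}:=\theta\min\{v(i,j),\tau\}\le b$, and let $Z(D)$ be the sum of $Z_{ij}$ over the pairs in $D$.
Let $\nu$ be the distribution with density $e^{z-\lambda}$ relative to that of $Z:=\theta Y$.
Its mean is $a:=\theta\Lambda'(\theta)=\gamma\lambda$.
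For $j\le k$,
\begin{equation}\label{eq:mean}
\binom j2a\le(1-\eps)\gamma\frac{j^2}{k},\qquad\text{and}\qquad\binom k2a=(1-\eps-o(1))\gamma k.
\end{equation}
Call a coalition $C$ of size $k$ \emph{typical} if every $D\subseteq C$ satisfies
\[
\binom{|D|}2a-\eps\gamma k\;\le\;Z(D)\;\le\;(1-\eps/2)\gamma|D|.
\]

\emph{Step 1: If the $Z_{ij}$ are drawn from $\nu$, a given coalition is typical with high probability.}
There is an absolute constant $c_0\ge1$ with $z^2\max\{e^z,e^{z/2}\}\le c_0(1+z^+)h(z)$ for all real $z$, as one sees by comparing both sides at $0$ and $\pm\infty$.
Together with \eqref{eq:h} and the inequality $e^y\le1+y+y^2\max\{1,e^y\}$, this gives
\begin{equation}\label{eq:mgf}
\ln\E_\nu e^{sZ}\le a\bigl(s+c_0s^2b\,e^{s^+b}\bigr)\qquad\text{for all }s\ge-1/2.
\end{equation}

Let $|D|=j\ge1$, and define $u>0$ by $ue^u=\eps k/(4c_0j)$.
Then $u=\Omega(\ln(ek/j))$.
By \eqref{eq:mean} and \eqref{eq:mgf} with $s=u/b$, the upper bound on $Z(D)$ fails with probability at most
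\[
\exp\Bigl(s\gamma j\Bigl(-\frac\eps2+c_0ue^u\frac jk\Bigr)\Bigr)=\exp\Bigl(-\frac{\eps u\gamma j}{4b}\Bigr).
\]
There are at most $(ek/j)^j$ such sets $D$.
As $\gamma/b\to\infty$, the sum over all $D$ and $j$ is $o(1)$.

For the lower bound, we take $s=-\eps/(2c_0b)$ in \eqref{eq:mgf}.
It fails for a given $D$ with probability at most $\exp(-\eps^2\gamma k/(4c_0b))=o(2^{-k})$.
A union bound completes this step.

\emph{Step 2: In the original game, a partition into typical coalitions exists with probability $e^{-o(n)}$.}
For an ordered partition $\sigma=(C_1,\dots,C_m)$ of $[mk]$ into sets of size $k$, let
\[
L_\sigma:=\prod_{r=1}^m\exp\Bigl(Z(C_r)-\binom k2\lambda\Bigr)\mathbf 1\{C_r\text{ is typical}\}.
\]
Let $L$ be the average of $L_\sigma$ over all $\sigma$.
The exponential factors form the density that changes the distribution within coalitions to $\nu$.
By Step~1, $\E L\ge2^{-m}=e^{-o(n)}$.

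The \emph{cells} of two partitions $\sigma,\sigma'$ are the $m^2$ intersections $C_r\cap C'_{r'}$.
A pair of agents occurs twice in $L_\sigma L_{\sigma'}$ exactly if it lies within a cell.
Changing the distribution to $\nu$ on all pairs that occur at least once, we obtain
\[
\E[L_\sigma L_{\sigma'}]\le\prod_{\text{cells }D}\varphi(|D|),\qquad
\varphi(j):=\E_\nu\bigl[e^{Z([j])};\,Z([j])\le(1-\eps/2)\gamma j\bigr].
\]
We have $\varphi(0)=\varphi(1)=1$ and, uniformly in $j$,
\begin{equation}\label{eq:phi}
\ln\varphi(j)\le\min\bigl\{j^2\lambda e^{o(\gamma)},\ (1-\eps/2)\gamma j,\ j^2b\bigr\}.
\end{equation}
Here, the first bound is \eqref{eq:mgf} with $s=1$, and the other two are immediate.
Put $j_0:=\max\{1,ke^{-\eps\gamma/4}\}$.
By the first bound and $k\lambda\le2$, all cells of size at most $j_0$ together contribute a factor of at most $e^{o(n)}$.

For independent and uniform $\sigma,\sigma'$, the cell sizes are distributed as an $m\times m$ array of independent Poisson variables of mean $\kappa:=k/m$, conditioned on all row and column sums being $k$.
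By Stirling's formula, this condition has probability at least $(e\sqrt n)^{-1}(e\sqrt k)^{-2m}=e^{-o(n)}$.
Hence,
\[
\E L^2\le e^{o(n)}\Bigl(1+\sum_{j>j_0}\Bigl(\frac{e\kappa}{j}\Bigr)^j\varphi(j)\Bigr)^{m^2}.
\]
We claim that the inner sum is $o(\kappa)$. Let $J:=\lceil8/\eps\rceil$.
\begin{itemize}
\item For $j>j_0$, we have $e\kappa/j=O(e^{-(1-\eps/4)\gamma})$.
By the second bound in \eqref{eq:phi}, the $j$th term is at most $(O(e^{-\eps\gamma/4}))^j$.
So the terms with $j>J$ sum to $O(e^{-2\gamma})=o(1/m)=o(\kappa)$.
\item Terms with $j_0<j\le J$ exist only if $k<Je^{\eps\gamma/4}$, and then $\kappa=O(e^{-\gamma/2})$.
They have $j\ge2$.
By the third bound in \eqref{eq:phi}, they sum to $O(\kappa^2e^{J^2b})=o(\kappa)$.
\end{itemize}
Since $m^2\kappa\le n$, we get $\E L^2\le e^{o(n)}$.
Thus, $\PP(L>0)\ge(\E L)^2/\E L^2\ge e^{-o(n)}$.

\emph{Step 3: Amplification.}
The rows $(Z_{ij})_{j<i}$, $i\in[mk]$, are independent.
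Let $\Delta$ be the least number of rows that have to be changed to obtain $L>0$.
Changing one row changes $\Delta$ by at most one.
The bounded differences inequality \cite{McD89} therefore gives $\PP(\Delta=0)\le\exp(-2(\E\Delta)^2/n)$.
By Step~2, $\E\Delta=o(n)$, so $\Delta=o(n)$ with high probability.

Take a partition into typical coalitions of the changed instance, and move the $\Delta$ agents whose rows were changed into singletons.
All pairs that remain together have their original values.
By typicality, \eqref{eq:mean}, and $ka\le2\gamma$, the sum of $Z_{ij}$ over these pairs is at least
\[
m\binom k2a-\Delta ka-\eps\gamma mk=(1-2\eps-o(1))\gamma n.
\]
As $v(i,j)\ge Z_{ij}/\theta$, the welfare is at least $2(1-2\eps-o(1))nB$.
Since $\eps$ was arbitrary, the lemma follows.
\end{proof}

This yields our second main result.

\begin{theorem}\label{thm:two}
Let $(\mu_n)$ be regular, which holds in particular under the assumptions of Proposition~\ref{prop:regular}.
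Then, in $G(n,\mu_n)$, both with high probability and in expectation,
\[
\OPT=(2+o(1))\,nB\qquad\text{and}\qquad\ALG\ge(1-o(1))\,nB.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:upper} and regularity, $\E(\OPT-2nB)^+=o(nB)$.
Together with Lemma~\ref{lem:lower} and $\OPT\ge0$, this proves the first claim.

For the second, fix $\eps\in(0,1/2]$ and apply Lemma~\ref{lem:walk} with $x:=(1-\eps)B-\tau$, so that $u=(1-\eps)\gamma$.
By \eqref{eq:regular}, for large $n$ there is a $t\ge1$ with
\[
\PP(S_t\ge x)\ge\frac tn\cdot\frac{e^{\eps\gamma}}{2(1+\gamma)}\ge\frac{96t}{\eps^2n}.
\]
We apply Lemma~\ref{lem:greedy}(b) and (c), and then let $\eps$ tend to zero.
\end{proof}

\subsection{Aversion-to-Enemies Games}

We return to the Erd\H{o}s--R\'enyi model of \cite{BCS25}, which shows the limits of improving Theorem~\ref{thm:two}.

\begin{example}\label{ex:enemies}
Let $X=-n$ with probability $p=p(n)$ and $X=1$ otherwise.
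Put $d:=-\ln(1-p)$, and assume that $nd\to\infty$ and $d=o(\ln n)$.
Then $\tau\to2$, so $Y=X$ and $\theta-d\le\Lambda(\theta)\le\theta$ for large $n$.
For fixed $\eps\in(0,1)$ and large $n$, we also have $\Lambda((1-\eps)d)<0$, because $1-e^{-\eps d}\ge\eps p>pe^{-(1-\eps)nd}$.
Hence, for $s\in\{n,8n\}$,
\[
\frac{\ln(s\eps d)}{(1+\eps)d}\le B(s)\le\max_{\theta\ge(1-\eps)d}\frac{\ln(s\theta)}{\theta}\le\frac{\ln(sd)}{(1-\eps)d}.
\]
So the sequence is regular, with $B=(1+o(1))\ln(nd)/d$.
For $p=1/2$, the maximum welfare is $(2+o(1))n\log_2n$.\hfill$\lhd$
\end{example}

Karp \cite{Karp76} asked for a polynomial-time algorithm that, for some fixed $\eps>0$, finds a clique of size $(1+\eps)\log_2n$ in a uniformly random graph with high probability.
To our knowledge, no such algorithm is known.

\begin{proposition}\label{prop:tight}
Consider the games of Example~\ref{ex:enemies} with $p=1/2$.
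Every online algorithm has expected welfare at most $(1/2+o(1))\,\E\,\OPT$.
Moreover, a polynomial-time algorithm that achieves a fixed approximation factor below $2$ with high probability would solve Karp's problem.
\end{proposition}

\begin{proof}
Let $s:=\lceil\log_2n\rceil$.
An agent who joins a coalition of size $j$ adds at most $j$ to its value, and she adds a positive amount only if all $j$ valuations equal $1$.
The steps with $j<s$ add at most $ns/2$ in total.
By joining a coalition of size at least $s$, an agent adds at most $\sum_{C:|C|\ge s}|C|2^{-|C|}\le n2^{-s}\le1$ in expectation.
So the expected welfare of an online algorithm is at most $n(s+2)$.

Now suppose that we have a partition of welfare at least $(1+\eps)n\log_2n$.
Moving an agent with a valuation of $-n$ in her coalition into a singleton increases welfare.
Repeating this, we reach a partition into cliques of the graph of positive valuations.
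Some agent then has utility at least $(1+\eps)\log_2n$, and her coalition is the desired clique.
\end{proof}

\section{Fixed Distributions}

We finally consider distributions $\mu$ that do not depend on $n$.
Under moment assumptions, the behavior is governed by the sign of the mean.

\subsection{Negative Mean}

Suppose that $\E X<0<\PP(X>0)$ and that $\psi(\theta):=\ln\E e^{\theta X}$ is finite for all real $\theta$.
The function $\psi$ has a unique minimizer $\theta_0>0$ and a unique positive root $\theta^*$.
For $t\ge0$, define
\[
g(t):=\inf_{\theta>0}\frac{(1+t\psi(\theta))^+}{\theta},\qquad\text{and let}\qquad
\rho(\mu):=\theta^*\sup_{T>0}\frac1T\int_0^Tg(t)\,dt.
\]
Intuitively, $g(t)\ln n$ is the gain from adding the best available agent to a coalition of size $t\ln n$.

Let $t_0:=-1/\psi(\theta_0)$.
The function $g$ is continuous, is positive and concave on $(0,t_0)$, and vanishes elsewhere.
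Taking $\theta=\theta^*$ shows that $g\le1/\theta^*$.
The tangent to $\psi$ at $\theta^*$ shows that equality holds at $t=1/(\theta^*\psi'(\theta^*))$.
Consequently, $1/2\le\rho(\mu)<1$.

\begin{theorem}\label{thm:negative}
Let $\mu$ be a fixed distribution with $\E X<0<\PP(X>0)$ and $\E e^{\theta X}<\infty$ for all real $\theta$.
Then, in $G(n,\mu)$, both with high probability and in expectation,
\[
\OPT=(2/\theta^*+o(1))\,n\ln n\qquad\text{and}\qquad\ALG\ge(\rho(\mu)-o(1))\,\OPT.
\]
Every online algorithm has expected welfare at most $(\rho(\mu)+o(1))\,\E\,\OPT$.
\end{theorem}

\begin{proof}
Write $\ell:=\ln n$.
By Jensen's inequality, $\tau/2\le\ln(1+ne^{\psi(\theta)})/\theta$ for every $\theta>0$, so $\tau=o(\ell)$.
As $n$ grows, $Y$ increases to $X$, and so $\Lambda$ increases to $\psi$ pointwise.
Let $s\in\{n,8n\}$.
Every fixed $\theta>\theta^*$ gives $B(s)\ge(1-o(1))\ell/\theta$.
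Conversely, $\Lambda(\theta)>0$ forces $\theta>\theta^*$, and $\Lambda(\theta)\le\theta\tau$.
Hence, $B(s)\le\ln(s\tau)/\theta^*+1$ for large $n$.
It follows that $B(s)=(1+o(1))\ell/\theta^*$, and Theorem~\ref{thm:two} yields the formula for $\OPT$.

For the algorithm, we use Cram\'er's theorem \cite[Section~2.2]{DZ98}, which states that, for every real $x$,
\[
\lim_{j\to\infty}\frac1j\ln\PP(S_j\ge xj)=-\sup_{\theta\ge0}\bigl(\theta x-\psi(\theta)\bigr).
\]
Fix $T\in(0,t_0)$ and $\eps\in(0,1/2]$.
We apply Lemma~\ref{lem:greedy} with $t=\lceil T\ell\rceil$, so that $\delta=n^{-1+o(1)}$.
The case $x=0$ gives $\PP(S_j\ge0)\ge n^{-T/t_0-o(1)}$ uniformly for $j\le t$.
Thus, all $q_j$ are nonnegative for large $n$.

Next, fix $u\in(0,T]$ and $y\in(0,g(u))$.
The expression $\theta y-u\psi(\theta)$ is at most $1-\theta(g(u)-y)$, and it tends to $0$ as $\theta\to0$.
Its supremum over $\theta\ge0$ is therefore less than $1$.
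By Cram\'er's theorem, $q_{\lceil u\ell\rceil}\ge y\ell$ for large $n$.
Fatou's lemma now gives $\liminf Q/\ell\ge\frac1T\int_0^Tg$.
We let $\eps$ tend to zero and optimize over $T$.
Since $g$ vanishes beyond $t_0$, this proves the bound on $\ALG$.

Finally, consider an online algorithm.
The infimum defining $g$ can be restricted to $\theta\ge\theta_0$.
For such $\theta$ and $y=(\ell+j\psi(\theta))^+/\theta$, we have
\[
\E(S_j-y)^+\le e^{j\psi(\theta)-\theta y}/\theta\le1/(n\theta_0).
\]
By continuity, $\E(S_j-\ell g(j/\ell))^+\le1/(n\theta_0)$.
An arriving agent faces fewer than $n$ coalitions, and her valuations are independent of them.
If $j$ denotes the size of the coalition that she joins, then the value that she adds exceeds $\ell g(j/\ell)$ by at most $1/\theta_0$ in expectation.
Grouping the agents by their final coalitions bounds the expected welfare by
\[
2n\ell\,\sup_{k\ge1}\frac1k\sum_{j=0}^{k-1}g(j/\ell)+\frac{2n}{\theta_0}.
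\]
As $g$ is uniformly continuous, the supremum is at most $\rho(\mu)/\theta^*+o(1)$.
\end{proof}

\begin{example}
For Gaussian valuations with mean $-a<0$ and variance $1$, we have $\theta^*=2a$ and $g(t)=(\sqrt{2t}-at)^+$.
The best average of $g$ is $4/(9a)$.
So the maximum welfare is $(1+o(1))(n\ln n)/a$, and $\rho(\mu)=8/9$.

For valuations that equal $1$ with a fixed probability $p\in(0,1/2)$ and $-1$ otherwise, the maximum welfare is $(2+o(1))\,n\ln n/\ln\frac{1-p}{p}$.\hfill$\lhd$
\end{example}

\subsection{Nonnegative Mean}\label{sec:centered}

For centered distributions, such as the uniform distribution on $[-1,1]$, we form coalitions of linear size.
We grow them simultaneously, as Aizenman et al.\ \cite{ALR87} do for two coalitions.

We use two standard facts, see \cite{Ver18}.
By the Sudakov--Fernique inequality, if the increments of a centered Gaussian process have at most the variances of those of another one, then its expected maximum is at most that of the other.
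By Gaussian concentration, a $K$-Lipschitz function of independent standard Gaussians exceeds its mean by $u$ with probability at most $e^{-\Omega(u^2/K^2)}$.

\begin{theorem}\label{thm:centered}
Let $\mu$ be a fixed distribution with positive variance and $\E|X|^3<\infty$.
\begin{enumerate}
\item[(a)] If $\E X=0$, then $\E\,\OPT=\Theta(n^{3/2})$.
For every $\eps>0$, there is a polynomial-time algorithm, not depending on $\mu$, whose expected welfare is at least $\E\,\OPT/(3/2+\eps)$ for all large $n$.
\item[(b)] If $\E X>0$, then the partition $\{N\}$ has expected welfare $(1-o(1))\,\E\,\OPT$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), we may assume that the variance is $1$.
Fix an integer $r\ge2$.
For $\sigma\colon N\to[r]$, let $H(\sigma):=\sum_{a\in[r]}v(\sigma^{-1}(a))$.
As in \cite{CW04,BCS25}, assign the coalitions of an optimal partition independently and uniformly to the $r$ classes.
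This shows that $\max_\sigma H(\sigma)\ge(1-1/r)\OPT/2+v(N)/r$, and hence
\begin{equation}\label{eq:merge}
\E\,\OPT\le\frac{2r}{r-1}\,\E\max_\sigma H(\sigma).
\end{equation}

We pass to Gaussian valuations by Lindeberg's replacement method, cf.\ \cite{CH06}.
The function $\beta^{-1}\ln\sum_\sigma e^{\beta H(\sigma)}$ is within $n\ln r/\beta$ of the maximum, and its third derivative in each valuation is at most $\beta^2$ in absolute value.
By Taylor's theorem, replacing the valuations one at a time by standard Gaussians changes its expectation by $O(n^2\beta^2)$.
With $\beta=n^{-1/3}$, the expected maximum changes by $O(n^{4/3})$.

Let $\mathbf n=(n_1,\dots,n_r)$ be a vector of nonnegative integers with sum $|\mathbf n|>0$.
For independent standard Gaussians $\zeta_{i,a}$, define
\[
F(\mathbf n):=\E\max_\sigma\sum_{i=1}^{|\mathbf n|}\sqrt{\frac{n_{\sigma(i)}}{|\mathbf n|}}\;\zeta_{i,\sigma(i)},
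\qquad F^*:=\sup_{\mathbf n}\frac{F(\mathbf n)}{|\mathbf n|},
\]
where $\sigma$ ranges over the maps with class sizes $\mathbf n$.
Then $0<F^*\le1$, because the $i$th summand is at most $(\sum_an_a\zeta_{i,a}^2/|\mathbf n|)^{1/2}$.

Let $\sigma,\sigma'\colon N\to[r]$ both have class sizes $\mathbf n$, and let $n_{aa'}$ count the agents $i$ with $\sigma(i)=a$ and $\sigma'(i)=a'$.
Then
\[
\E\bigl(H(\sigma)-H(\sigma')\bigr)^2=\sum_an_a^2-\sum_{a,a'}n_{aa'}^2\le2\sum_an_a(n_a-n_{aa}).
\]
The right-hand side is the variance of the corresponding increment of $\sum_i\sqrt{n_{\sigma(i)}}\,\zeta_{i,\sigma(i)}$.
For Gaussian valuations, the Sudakov--Fernique inequality thus bounds the expected maximum of $H$ over these maps by $\sqrt nF(\mathbf n)\le F^*n^{3/2}$.
This maximum is $n$-Lipschitz in the valuations, and there are at most $(n+1)^r$ vectors $\mathbf n$.
Maximizing over $\mathbf n$ therefore adds only $O(n\sqrt{\ln n})$.
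For the original valuations, \eqref{eq:merge} now gives
\begin{equation}\label{eq:centered}
\E\,\OPT\le\Bigl(\frac{2r}{r-1}+o(1)\Bigr)F^*n^{3/2}.
\end{equation}

For the algorithm, fix a vector $\mathbf m$ with sum $m$ and $F(\mathbf m)\ge(1-1/r)mF^*$.
It depends only on $r$.
Split the agents into batches of size $m$, leaving fewer than $m$ singletons.
Assign each batch in turn to $r$ coalitions, placing $m_a$ of its agents in coalition $a$.
Among the constantly many ways to do so, choose one that maximizes the total valuation between the batch and the earlier members of the respective coalitions.

After $j$ batches, coalition $a$ has $jm_a$ members.
The total valuations between the agents of the next batch and the coalitions are independent.
After division by $\sqrt{jm}$, they have bounded second moments and converge in distribution to $\sqrt{m_a/m}\,\zeta_{i,a}$ as $j\to\infty$.
So the batch adds $(1+o(1))\sqrt{jm}\,F(\mathbf m)$ in expectation.
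Valuations within a batch are never read and contribute zero in expectation.
Summing over $j$, the expected welfare is
\[
(2+o(1))\cdot\frac23\,n^{3/2}\,\frac{F(\mathbf m)}m\ge\Bigl(\frac43-o(1)\Bigr)\Bigl(1-\frac1r\Bigr)F^*n^{3/2}.
\]
Comparing with \eqref{eq:centered} for large $r$ proves (a).

For (b), write each valuation as $\E X$ plus a centered variable.
By (a), $\E\,\OPT\le n(n-1)\E X+O(n^{3/2})$, and the first term is the expected welfare of $\{N\}$.
\end{proof}

\section{Conclusion}

For i.i.d.\ valuations, one greedy algorithm approximates the expected maximum welfare within an absolute constant, whatever the distribution.
For regular sequences of distributions, we have determined the maximum welfare asymptotically and shown that the algorithm loses at most a factor of $2+o(1)$.

Our proof of the factor $2$ does not cover sequences that are not regular.
It would be interesting to know whether some polynomial-time algorithm achieves a factor of $2+\eps$ for all sequences.
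Moreover, our unconditional lower bounds concern online algorithms only, and we do not know whether an efficient offline algorithm can exceed $\rho(\mu)$.
We also have no reason to believe that the factor $3/2$ for centered valuations is optimal.
Finally, independent valuations with different distributions include all deterministic games, so Theorem~\ref{thm:constant} does not extend to them unless $\mathrm P=\mathrm{NP}$.
Models with few types of agents, such as multipartite games, are a natural intermediate case.

\begin{thebibliography}{99}\small

\bibitem{ALR87} M.~Aizenman, J.~L. Lebowitz, and D.~Ruelle. Some rigorous results on the Sherrington--Kirkpatrick spin glass model. \emph{Communications in Mathematical Physics}, 112, 1987.

\bibitem{ABS13} H.~Aziz, F.~Brandt, and H.~G. Seedig. Computing desirable partitions in additively separable hedonic games. \emph{Artificial Intelligence}, 195, 2013.

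\bibitem{BBSV19} P.~Balister, B.~Bollob\'as, J.~Sahasrabudhe, and A.~Veremyev. Dense subgraphs in random graphs. \emph{Discrete Applied Mathematics}, 260, 2019.

\bibitem{BDN17} S.~Bhamidi, P.~S. Dey, and A.~B. Nobel. Energy landscape for large average submatrix detection problems in Gaussian random matrices. \emph{Probability Theory and Related Fields}, 168, 2017.

\bibitem{BGG25} S.~Bhamidi, D.~Gamarnik, and S.~Gong. Finding a dense submatrix of a random matrix. Sharp bounds for online algorithms. arXiv:2507.19259, 2025.

\bibitem{BJ02} A.~Bogomolnaia and M.~O. Jackson. The stability of hedonic coalition structures. \emph{Games and Economic Behavior}, 38, 2002.

\bibitem{Bol88} B.~Bollob\'as. The chromatic number of random graphs. \emph{Combinatorica}, 8, 1988.

\bibitem{BCS25} M.~Bullinger, V.~Chatziafratis, and P.~Shahkar. Welfare approximation in additively separable hedonic games. arXiv:2503.06017, 2025.

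\bibitem{BK24} M.~Bullinger and S.~Kraiczy. Stability in random hedonic games. arXiv:2406.01373, 2024.

\bibitem{BR23} M.~Bullinger and R.~Romen. Online coalition formation under random arrival or coalition dissolution. In \emph{Proceedings of ESA}, 2023.

\bibitem{CH06} P.~Carmona and Y.~Hu. Universality in Sherrington--Kirkpatrick's spin glass model. \emph{Annales de l'Institut Henri Poincar\'e (B)}, 42, 2006.

\bibitem{CW04} M.~Charikar and A.~Wirth. Maximizing quadratic programs: Extending Grothendieck's inequality. In \emph{Proceedings of FOCS}, 2004.

\bibitem{DZ98} A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, second edition, 1998.

\bibitem{EG22} H.~El Cheairi and D.~Gamarnik. Densest subgraphs of a dense Erd\H{o}s--R\'enyi graph. Asymptotics, landscape and universality. arXiv:2212.03925, 2022.

\bibitem{FKV22} M.~Flammini, B.~Kodric, and G.~Varricchio. Strategyproof mechanisms for friends and enemies games. \emph{Artificial Intelligence}, 302, 2022.

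\bibitem{FMM21} M.~Flammini, G.~Monaco, L.~Moscardelli, M.~Shalom, and S.~Zaks. On the online coalition structure generation problem. \emph{Journal of Artificial Intelligence Research}, 72, 2021.

\bibitem{Fri90} A.~M. Frieze. On the independence number of random graphs. \emph{Discrete Mathematics}, 81, 1990.

\bibitem{GKW25} D.~Gamarnik, E.~C. K{\i}z{\i}lda\u{g}, and L.~Warnke. Optimal hardness of online algorithms for large independent sets. arXiv:2504.11450, 2025.

\bibitem{GL18} D.~Gamarnik and Q.~Li. Finding a large submatrix of a Gaussian random matrix. \emph{Annals of Statistics}, 46, 2018.

\bibitem{GM75} G.~R. Grimmett and C.~J.~H. McDiarmid. On colouring random graphs. \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 77, 1975.

\bibitem{Karp76} R.~M. Karp. The probabilistic analysis of some combinatorial search algorithms. In \emph{Algorithms and Complexity: New Directions and Recent Results}. Academic Press, 1976.

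\bibitem{Luc91} T.~{\L}uczak. The chromatic number of random graphs. \emph{Combinatorica}, 11, 1991.

\bibitem{McD89} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}. Cambridge University Press, 1989.

\bibitem{Mon19} A.~Montanari. Optimization of the Sherrington--Kirkpatrick Hamiltonian. In \emph{Proceedings of FOCS}, 2019.

\bibitem{Pan18} D.~Panchenko. Free energy in the Potts spin glass. \emph{Annals of Probability}, 46, 2018.

\bibitem{Spi56} F.~Spitzer. A combinatorial lemma and its application to probability theory. \emph{Transactions of the American Mathematical Society}, 82, 1956.

\bibitem{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
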